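# Upper and Lower Bounds for Black-Box Reductions from Weighted to Unweighted Matroid Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract** Huang, Kakimura, and Kamiyama showed that weighted matroid intersection with integer weights at most $W$ decomposes into $W$ unweighted instances. We ask whether a cleverer reduction can do with fewer.

We consider reductions that see the two input matroids only through an exact solver for the unweighted problem. An instance passed to the solver may combine minors and duals of the input matroids with arbitrary explicit matroids. Its *width* is the number of copies of the input matroids that it contains, and a rank query counts as an instance of width one. We prove the following.

1. Let $W$ be sufficiently large, and let the ground set have $n\ge W^{10}$ elements. A randomized reduction that uses polynomially many instances of width at most $K$ needs $\Omega(W/K)$ adaptive rounds. This holds even if every weight is $W-1$ or $W$, and even for finding a $(1-\frac1{25W})$-approximate solution.
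2. For $2\le K\le W$, a deterministic reduction of width at most $K$ finds an optimal solution in $O(W/K)$ rounds.

Thus, in this model and range of $n$, the factor $W$ can be traded between the number of rounds and the width, but it cannot be reduced by more than a constant.

**Keywords** Matroid Intersection, Black-Box Reductions, Lower Bounds

## 1 Introduction

An instance of the *weighted matroid intersection problem* consists of two matroids $\mathbf M_1,\mathbf M_2$ on a set $S$ and weights $w\colon S\to\{0,1,\dots,W\}$. We seek a heaviest set that is independent in both matroids. We write $n=|S|$, and $r$ for the smaller of the two ranks. Polynomial-time algorithms go back to Edmonds [6]; see [14] for the history.

The unweighted case has faster algorithms, so it is attractive to use them as a subroutine. Huang, Kakimura, and Kamiyama [10] solve the weighted problem through $W$ unweighted instances. They also find a $(1-\epsilon)$-approximate solution through $O(\epsilon^{-1}\log r)$ instances. Dudeja and Grilnberger [5] extend the unfolding of Kao et al. [11] to matroids, and obtain the optimal value from one instance that is up to $W$ times larger.

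Both exact reductions lose a factor $W$. Combined with Blikstad's algorithm [2], the first gives $\tilde O(Wnr^{3/4})$ independence queries, whereas the direct algorithm of Ene and Nguyen [7] uses $\tilde O(nr\log W)$. One might hope that scaling, or a better gadget, would bring the loss down to a polylogarithmic factor. To our knowledge, no lower bound for such reductions has been shown.

### 1.1 Our Contribution

Our model, defined in Section 2.3, lets a reduction work in *rounds*. In each round it submits a batch of unweighted instances, called *calls*, and receives an optimal solution of each. Both matroids of a call are direct sums of *copies* of the input matroids and an arbitrary explicit matroid. A copy may be dualized, split along a chain of subsets as in [10], restricted, and relabeled.

The *width* of a call is its number of copies. The *total width* of a reduction is the sum, over the rounds, of the largest width in the round. Computation is free. Table 1 summarizes the results.

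**Table 1** Reductions to unweighted matroid intersection. The upper bounds omit the rounds of rank queries that build auxiliary graphs, which at most double the count. The lower bounds assume polynomially many calls, and large $W$ or small $\epsilon$.

| Source | Goal | Rounds | Width |
|---|---|---|---|
| Huang–Kakimura–Kamiyama [10] | exact | $W$ | $2$ |
| Huang–Kakimura–Kamiyama [10] | $1-\epsilon$ | $O(\epsilon^{-1}\log r)$ | $2$ |
| Dudeja–Grilnberger [5] | exact value | $1$ | $2W$ |
| **This paper** | exact | $\lceil W/K\rceil+1$ | $2K$ |
| **This paper** ($n\ge W^{10}$) | exact | $\Omega(W/K)$ | $K$ |
| **This paper** ($n\ge\epsilon^{-10}$) | $1-\epsilon$ | $\Omega(1/(\epsilon K))$ | $K$ |

**Lower bound.** For large $W$ and $n\ge W^{10}$, a reduction making at most $\exp(n/W^9)$ calls needs total width more than $W/25$ (Theorem 3). In particular, no reduction with polynomially many calls has total width polylogarithmic in $n$ and $W$.

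**Upper bound.** Total width $O(W)$ can be attained with any prescribed width between $2$ and $W$ (Theorem 2). This interpolates between [10] and [5].

**Approximation.** For $n\ge\epsilon^{-10}$ and polynomially many calls, a $(1-\epsilon)$-approximation needs total width $\Omega(1/\epsilon)$ (Corollary 2). So at most the factor $\log r$ can be saved from the count in [10]. We do not decide whether it can.

These are oracle lower bounds, and they concern adaptivity rather than running time. Some limit on adaptivity is unavoidable, since the classical augmenting-path algorithm needs only $r+1$ rounds of rank queries. However, the bound $\Omega(W/K)$ survives if about $n/(W^9\log n)$ fully adaptive rank queries are free between consecutive calls (Corollary 1). We have not optimized the exponents.

### 1.2 Our Technique

Our hard instance distributes light and heavy elements at random among about $W$ hidden layers. One matroid bounds the number of elements in each prefix of layers, and the other does the same for suffixes. The bounds are strictly concave in the layer index. A good solution must take more heavy elements from the middle layers, so it must know where they are.

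We show that a call of width $K$ can be answered by looking at only $O(K)$ further layers at each end. This is not obvious, because the solver optimizes over all subsets, including the hidden ones. There are two steps.

The first step concerns the dual. Suppose that an optimal dual solution uses a constraint deep in the hidden range. That constraint belongs to a group of at most $K$ constraints that can slide together by one layer in either direction. Whatever the gadget is, submodularity makes the expected dual value strictly concave along this motion. So one of the two directions improves it.

The second step concerns the primal. The solver must return an actual optimal solution, which could leak the hidden layers. We split the gadget into blocks using the dual solution for suitable auxiliary weights. Each block is then solved again, blindly on its own window of layers. The auxiliary weights ensure that these windows line up with the constraints of every copy.

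### 1.3 Relation to Other Work

The closest lower bound is due to Chakrabarty, Chen, and Khanna [4], who build on Balkanski and Singer [1]. They prove that unweighted matroid intersection needs $\tilde\Omega(n^{1/3})$ rounds of polynomially many rank queries. We borrow their use of two nested matroids with interleaved constraints on a random partition. Their instances are unweighted, so a single call solves them. Our task is to hide the partition from an exact unweighted solver.

The concavity in our first step is a variant of a property of the multilinear extension [3]. The shifted windows in the second step were suggested by the temporally repeated flows of Ford and Fulkerson [8].

Our algorithm applies unfolding [5, 11] locally, around the current weight splitting. Its analysis follows the usual one for steepest descent on $\mathrm L^\natural$-convex functions; see Murota and Shioura [13]. They determine the exact number of iterations of that particular method, which does not restrict other reductions.

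### 1.4 Outline

Section 2 fixes notation and the model. Section 3 gives the algorithm. Section 4 proves the lower bound from one lemma about the solver, and Section 5 proves that lemma.

## 2 Preliminaries

### 2.1 Matroids

We use standard facts from [14], and we allow loops. For a matroid $\mathbf N$, we write $r_{\mathbf N}$ for its rank function and $\mathbf N^*$ for its dual. Restriction and contraction are denoted by $\mathbf N|X$ and $\mathbf N/X$. We abbreviate $r_{\mathbf M_1},r_{\mathbf M_2}$ to $r_1,r_2$, and put $[K]=\{1,\dots,K\}$.

For an integer vector $u$, let $\{u\ge t\}$ be the set of elements $e$ with $u(e)\ge t$. The bases of maximum $u$-weight are the bases of the matroid
$$\mathbf N^u=\bigoplus_t\,(\mathbf N|\{u\ge t\})/\{u>t\}.$$
The maximum $u$-weight of an independent set is $\hat r_{\mathbf N}(u)=\sum_{t\ge1}r_{\mathbf N}(\{u\ge t\})$. Every independent set attaining it is independent in $\mathbf N^u$.

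If sets $X_1,X_2,\dots$ cover each element $e$ at least $u(e)$ times, then $u(I)\le\sum_t|I\cap X_t|$ for every $I$. Hence
$$\hat r_{\mathbf N}(u)\le\sum_t r_{\mathbf N}(X_t).\tag{1}$$

### 2.2 Matroid Intersection

For matroids $\mathbf N_1,\mathbf N_2$ on $V$, the maximum size of a common independent set is $\min_X\,(r_{\mathbf N_1}(X)+r_{\mathbf N_2}(V\setminus X))$ [6]. A minimizer $X$ is a *minimum cut*. Given a maximum common independent set $I$, a minimum cut is found by reachability in the *auxiliary graph*, which records the feasible single additions and exchanges for $I$.

**Theorem 1 (Frank [9])** *For nonnegative integer weights $w$, the optimal weight of a common independent set of $\mathbf M_1,\mathbf M_2$ is the minimum of $\hat r_1(w_1)+\hat r_2(w_2)$ over nonnegative integer vectors with $w_1+w_2=w$.*

### 2.3 Reductions

**Definition 1** A *copy* is a matroid $\mathbf N^u|S'$, with its elements renamed arbitrarily, where $\mathbf N\in\{\mathbf M_1,\mathbf M_2,\mathbf M_1^*,\mathbf M_2^*\}$, $u\colon S\to\mathbb Z$, and $S'\subseteq S$.

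A *call* is a pair of matroids on a common finite set. Each of them is a direct sum of copies and an *explicit* matroid, that is, one described in full by the caller. The *width* of the call is the total number of copies in the pair. A *correct answer* is a maximum-cardinality common independent set.

Every minor of an input matroid is a copy. The instances $(\mathbf M_1^{w_1}|S',\mathbf M_2^{w_2}|S')$ of [10] are calls of width two.

**Definition 2** A *reduction* is a randomized algorithm that knows $S$ and $w$, and accesses $\mathbf M_1,\mathbf M_2$ only through calls. The calls of a round may depend on the answers from earlier rounds. The *width* of a round is the largest width of its calls, and the *total width* is the sum of the widths of the rounds. The solver may choose any correct answers, possibly depending on the history.

A rank query is a call of width one against a free matroid. One round of rank queries suffices to build an auxiliary graph. One round also suffices to run the greedy algorithm, by querying all prefixes of the chosen order.

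## 3 Exact Algorithm

For $p\colon S\to\mathbb Z_{\ge0}$, let $g(p)=\hat r_1(p)+\hat r_2(w-p)$. This is an upper bound on the optimal weight. By Theorem 1, it is tight for some $p\in\{0,\dots,W\}^S$.

Fix an integer $K\ge1$. Each iteration below minimizes $g$ over the box $p+\{0,\dots,K\}^S$. A last call recovers a solution.

**Algorithm 1: Reduction of width $2K$**

**Input:** matroids $\mathbf M_1,\mathbf M_2$ and weights $w\colon S\to\{0,\dots,W\}$.

**Output:** a maximum-weight common independent set.

**Step 1.** Set $p:=0$.

**Step 2.** Repeat the following $\lceil W/K\rceil$ times.

- **(2-1)** Set $q:=w-p-K$. On $S\times[K]$, define
$$\mathbf N_1=\bigoplus_{t\ge1}(\mathbf M_1/\{p\ge t\})|\{t-K\le p<t\},\qquad \mathbf N_2=\bigoplus_{t\ge1}(\mathbf M_2/\{q\ge t\})|\{t-K\le q<t\}.$$
The element $(e,i)$ stands for $e$ in the summand $t=p(e)+i$ of $\mathbf N_1$, and in the summand $t=w(e)-p(e)-i+1$ of $\mathbf N_2$. If the latter index is not positive, $(e,i)$ is added to $\mathbf N_2$ as a loop.
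- **(2-2)** Call the solver on $(\mathbf N_1,\mathbf N_2)$, and find a minimum cut $X$.
- **(2-3)** For each $e$, increase $p(e)$ by $\delta_X(e)=|\{i\mid(e,i)\in X\}|$.

**Step 3.** Set $w_1:=\min(p,w)$ and $w_2:=w-w_1$. Let $\bar S=\{\bar e\mid e\in S\}$ be a duplicate of $S$. Let $\mathbf G$ be the generalized partition matroid whose bases are the subsets of $S\cup\bar S$ of size $r_1(S)+n-r_2(S)$ that contain

- at most one of $e,\bar e$ whenever $w_1(e)>0$, and
- at least one of $e,\bar e$ whenever $w_2(e)>0$.

Call the solver on $\mathbf M_1^{w_1}\oplus(\mathbf M_2^*)^{-w_2}$ and $\mathbf G$, with the second summand placed on $\bar S$. If the answer is $Y$, return $\{e\mid e\in Y,\ \bar e\notin Y\}$.

### 3.1 Analysis

**Lemma 1** *The call in Step (2-2) has width at most $2K$, and $p+\delta_X$ minimizes $g$ over $p+\{0,\dots,K\}^S$.*

*Proof* The summands of $\mathbf N_1$ with $t\equiv a\pmod K$ form a restriction of $\mathbf M_1^u$, where $u=\lfloor(p-a)/K\rfloor$. The same applies to $\mathbf N_2$, which gives the width.

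Let $X\subseteq S\times[K]$ be arbitrary, with complement $\overline X$. Let $X_t\subseteq S$ be the part of $X$ in the $t$-th summand of $\mathbf N_1$, and let $Y_t$ be the part of $\overline X$ in the $t$-th summand of $\mathbf N_2$. By (1),
$$r_{\mathbf N_1}(X)+\hat r_1(p)=\sum_{t\ge1}r_1(\{p\ge t\}\cup X_t)\ge\hat r_1(p+\delta_X),$$
$$r_{\mathbf N_2}(\overline X)+\hat r_2(q)=\sum_{t\ge1}r_2(\{q\ge t\}\cup Y_t)\ge\hat r_2(w-p-\delta_X).$$
For the second line, note that $e$ lies in the $t$-th set for all $1\le t\le w(e)-p(e)$, with at most $\delta_X(e)$ exceptions.

If $X=\{(e,i)\mid i\le\delta(e)\}$ for some $\delta\in\{0,\dots,K\}^S$, the sets in the sums are level sets, and both inequalities are tight. Hence a minimum cut minimizes $g(p+\delta_X)$. □

**Lemma 2** *After $k$ iterations, $p$ minimizes $g$ over $\{0,\dots,kK\}^S$.*

*Proof* Write $\vee,\wedge$ for coordinatewise maximum and minimum. For integer vectors $u,v$ and an integer $a\ge0$,
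$$\hat r(u)+\hat r(v)\ge\hat r((u-a)\vee v)+\hat r(u\wedge(v+a)).$$
To see this, apply submodularity to $\{u\ge t+a\}$ and $\{v\ge t\}$ for each $t\ge1$, and monotonicity to the first $a$ level sets of $u$. Using the inequality for $(p',p)$ in $\mathbf M_1$ and for $(w-p,w-p')$ in $\mathbf M_2$ gives
$$g(p')+g(p)\ge g((p'-a)\vee p)+g(p'\wedge(p+a)).\tag{2}$$

Suppose that $p$ is optimal over $\{0,\dots,kK\}^S$, and let $p'$ be optimal over $\{0,\dots,(k+1)K\}^S$. By (2) with $a=0$, we may assume $p'\ge p$. The vector $(p'-K)\vee p$ lies in the smaller box. So (2) with $a=K$ shows that $p'\wedge(p+K)$ is also optimal in the larger box. Lemma 1 completes the induction. □

**Theorem 2** *Algorithm 1 finds a maximum-weight common independent set. It uses $\lceil W/K\rceil$ calls of width at most $2K$, each followed by a round of polynomially many rank queries, and one call of width two. For $K\le W$, its total width is $O(W)$.*

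*Proof* By Lemma 2 and Theorem 1, the final $g(p)$ is the optimal weight. So is $g(w_1)$, since $g(w_1)\le g(p)$.

A common base in Step 3 has the form $B_1\cup\{\bar e\mid e\notin B_2\}$. Here $B_1$ and $B_2$ are bases of $\mathbf M_1^{w_1}$ and $\mathbf M_2^{w_2}$, subject to
$$B_1\cap\{w_1>0\}\subseteq B_2,\qquad B_2\cap\{w_2>0\}\subseteq B_1.$$
Such a pair exists. Indeed, an optimal solution attains both $\hat r_1(w_1)$ and $\hat r_2(w_2)$, so in each matroid it extends to a base by elements of split weight zero.

Thus the answer is a common base. The output is $B_1\cap B_2$, and its weight is $w_1(B_1)+w_2(B_2)=g(w_1)$. □

## 4 Lower Bound

Let $W$ be sufficiently large and $n\ge W^{10}$. Let $L$ be the largest multiple of $4$ with $L\le W-1$, and put
$$d=\lfloor n/(4L^3)\rfloor,\qquad\mu=dL^2,\qquad\rho=\mu L,\qquad f(j)=d\,j(L-j).$$
We make $n-4\rho$ elements loops of both matroids. They contribute only explicit summands to any call, so we discard them and write $n=4\rho$. This changes $n$ by a factor of at most two.

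Split $S$ into two *classes* $S^0,S^1$ of size $2\rho$. An element $e\in S^\kappa$ has class $\kappa(e)=\kappa$ and weight $W-1+\kappa$. Give every element an independent uniform *layer* $\lambda(e)\in[L]$. For $\theta\in\{0,1\}$, let
$$P_\theta(j)=\{e\mid\lambda(e)\le j+\theta\kappa(e)\}.$$
The two matroids are defined by the following constraints, for $j=0,\dots,L$:
$$\mathbf M_1:\ |I\cap P_1(j)|\le\mu j+f(j),\qquad\qquad \mathbf M_2:\ |I\setminus P_0(j)|\le\rho-\mu j+f(j).$$
Each family of constraints is a chain, so both are laminar matroids.

Call $\lambda$ *regular* if each layer has at least $\mu$ elements of each class.

**Lemma 3** *Let $\lambda$ be regular. Then there is a common independent set $I^*$ of size $\rho$ with $\sum_{j=0}^{L-1}2f(j)$ elements of $S^1$. Moreover, each of the four matroids below has rank function*
$$r_{\mathbf N}(X)=\min_{0\le j\le L}\big(\beta(j)+|X\setminus A(j)|\big).\tag{3}$$

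| $\mathbf N$ | $A(j)$ | $\beta(j)-f(j)$ | offset $\theta$ | direction |
|---|---|---|---|---|
| $\mathbf M_1$ | $P_1(j)$ | $\mu j$ | 1 | increasing |
| $\mathbf M_2$ | $S\setminus P_0(j)$ | $\rho-\mu j$ | 0 | decreasing |
| $\mathbf M_1^*$ | $S\setminus P_1(j)$ | $\lvert A(j)\rvert-\rho+\mu j$ | 1 | decreasing |
| $\mathbf M_2^*$ | $P_0(j)$ | $\lvert A(j)\rvert-\mu j$ | 0 | increasing |

*Proof* From layer $j+1$, take $2f(j)$ elements of $S^1$ and $\mu-f(j)-f(j+1)$ elements of $S^0$. This is possible because $f\le\mu/4$. The resulting set has $\mu j-f(j)$ elements in $P_0(j)$ and $\mu j+f(j)$ in $P_1(j)$. So it meets every constraint with equality, and both matroids have rank $\rho$.

For $\mathbf M_1$ and $\mathbf M_2$, equation (3) is the rank formula for a chain of constraints. Its usual extra term $|X|$ is redundant, since some $\beta(j)$ is zero. The other two rows follow from $r_{\mathbf N^*}(X)=|X|-\rho+r_{\mathbf N}(S\setminus X)$. □

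In all four cases, $I$ is independent if and only if $|I\cap A(j)|\le\beta(j)$ for every $j$.

The *$s$-view* of $\lambda$ lists $\lambda(e)$ for all $e$ with $\lambda(e)\notin(s,L-s]$. The other elements are *hidden*. An index $j$ is *$s$-visible* if $j<s$ or $j\ge L-s$. For such $j$, the $s$-view determines $A(j)$ and $\beta(j)$.

We consider processes that inspect views of increasing depth and use randomness independent of $\lambda$. An object is *$s$-determined* if such a process has produced it after inspecting views up to depth $s$. The depth may itself be chosen adaptively. Conditional on the history of the process, the layers of the hidden elements are independent and uniform on $(s,L-s]$.

*With high probability* means with probability $1-\exp(-\Omega(n/W^8))$, where the implied constant is absolute. Suppose that a function of independent layers changes by at most $k$ when one layer changes. By the bounded differences inequality [12], it differs from its mean by more than $d/8$ with probability at most
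$$2\exp\Big(-\frac{d^2}{32nk^2}\Big)=2\exp\Big(-\frac{n}{512L^6k^2}\Big).\tag{4}$$
We apply (4) to $\exp(O(L\log L))$ functions with $k\le L$, and to $\exp(O(L^2\log n))$ functions with $k=1$. Since $n\ge W^{10}/2$, in both cases all deviations are at most $d/8$ with high probability. In particular, $\lambda$ is regular with high probability, because each layer has $2\mu$ elements of each class in expectation.

The following lemma summarizes what we need from the solver. It is proved in Section 5.

**Lemma 4** *Let $K\ge1$ and $s+5K\le L/4$. For every $s$-determined call of width at most $K$, there is an $(s+5K)$-determined set that is a correct answer with high probability.*

### 4.1 Analysis

We first show that a solution chosen without seeing the middle layers is poor.

**Lemma 5** *Let $Y\subseteq S$ be $(L/4)$-determined. With high probability, $Y$ is not a $(1-\frac1{25W})$-approximate solution.*

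*Proof* Let $y_j$ be the number of elements of $Y\cap S^1$ in layer $j+1$. By (4), with high probability $y_j\le y_{L/4}+d$ for all $L/4\le j<3L/4$.

Suppose that $Y$ is a common independent set, and let $\delta=\rho-|Y|\ge0$. Adding the two constraints with index $j$ gives $|Y|+y_j\le\rho+2f(j)$. That is, $y_j\le2f(j)+\delta$.

For $L/4\le j<3L/4$ we use instead the bound $y_j\le2f(L/4)+\delta+d$. Since $w(Y)=(W-1)(\rho-\delta)+\sum_jy_j$, we obtain
$$w(I^*)-w(Y)\ge(W-1-L)\delta+\sum_{j=L/4}^{3L/4-1}\big(2f(j)-2f(L/4)-d\big)\ge\frac{dL^3}{24}-\frac{2dL}{3}>\frac{\rho}{25}.$$
The lemma follows from $w(I^*)\le W\rho$. □

**Theorem 3** *Let $W$ be sufficiently large and $n\ge W^{10}$. Consider a reduction that makes at most $\exp(n/W^9)$ calls and has total width at most $W/25$. There are an $n$-element instance with weights in $\{W-1,W\}$ and a correct solver for which the reduction finds a $(1-\frac1{25W})$-approximate solution with probability less than $1/2$.*

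*Proof* Run the reduction on the random instance, starting with $s=0$. In a round of width $K\ge1$, answer every call by Lemma 4, and then increase $s$ by $5K$. Rounds of width zero need no information. If a wrong answer causes the reduction to exceed its bounds, stop it.

By induction, the calls of each round are $s$-determined. We always have $s\le W/5\le L/4$, so Lemma 5 applies to the output.

The actual solver gives these answers as long as they are correct, and arbitrary correct answers otherwise. By a union bound over the calls, the reduction succeeds against it with probability at most
$$\exp(O(n/W^9))\cdot\exp(-\Omega(n/W^8))<1/2.$$
By averaging, we can fix $\lambda$ and the randomness of the solver. □

Since $n/W^9\ge n^{1/10}$, the theorem covers any fixed polynomial number of calls once $W$ is large.

**Corollary 1** *Let $W$ and $n$ be as in Theorem 3. Suppose that a reduction makes $k$ calls of width at most $K$. Before each call, and after the last, it may also make $q\le n/(2W^9\ln(n+1))$ adaptive rank queries. If it always finds a $(1-\frac1{25W})$-approximate solution with probability at least $1/2$, then $k(K+1)+1>W/25$.*

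*Proof* Once the random bits are drawn, a sequence of $q$ adaptive queries is a decision tree with at most $(n+1)^q$ queries. Ask them all in one round. The new reduction has total width at most $k(K+1)+1$. If this were at most $W/25$, the number of calls would be at most $(2W+1)(n+1)^q\le\exp(n/W^9)$, contradicting Theorem 3. □

**Corollary 2** *For sufficiently small $\epsilon$ and $n\ge\epsilon^{-10}$, a reduction that makes polynomially many calls and finds a $(1-\epsilon)$-approximate solution with probability at least $1/2$ needs total width $\Omega(1/\epsilon)$. This is tight for instances whose positive weights are within a factor of two of each other.*

*Proof* Apply Theorem 3 with $W=\lfloor1/(25\epsilon)\rfloor$. For tightness, round the weights down to multiples of $\epsilon$ times the smallest positive weight, and apply Theorem 2. □

## 5 Implementation of the Solver

In this section we prove Lemma 4. Expectations, and applications of (4), are conditional on the history. We assume that $\lambda$ is regular. If a construction breaks down on an exceptional event, its result is the empty set.

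### 5.1 Standard Calls

A call is *standard* if it has the form $(\mathbf C_1\oplus\dots\oplus\mathbf C_K,\mathbf G)$ on $V=[K]\times S$. Here $\mathbf G$ is explicit, and each $\mathbf C_c$ is one of the four matroids of Lemma 3, placed on $\{c\}\times S$. We write $A_c,\beta_c,\theta_c$ for the data of $\mathbf C_c$. For $I\subseteq V$, let $I_c=\{e\mid(c,e)\in I\}$.

Fix an $s$-determined standard call with $s+2K\le L/4$. We begin with the one property of $\mathbf G$ that the dual argument needs. For integer *thresholds* $t=(t_{c,\kappa})\in\{0,\dots,L+1\}^{[K]\times\{0,1\}}$, let
$$X(t)=\{(c,e)\mid c\text{ increasing},\ \lambda(e)>t_{c,\kappa(e)}\}\cup\{(c,e)\mid c\text{ decreasing},\ \lambda(e)\le t_{c,\kappa(e)}\}.$$
We write $\chi_Q$ for the characteristic vector of a set $Q$.

**Lemma 6** *Let $Q$ be a set of pairs $(c,\kappa)$ whose copies have the same direction and whose thresholds satisfy $s<t_{c,\kappa}<L-s$. Suppose that, together with $(c,\kappa)$, it contains every pair $(c',\kappa)$ of that direction with $t_{c',\kappa}=t_{c,\kappa}$. Then*
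$$\mathbb E\,r_{\mathbf G}(X(t+\chi_Q))+\mathbb E\,r_{\mathbf G}(X(t-\chi_Q))\le2\,\mathbb E\,r_{\mathbf G}(X(t)).$$

*Proof* By reversing the order of the layers if necessary, assume that the copies in $Q$ are increasing. Generate each hidden layer as the ceiling of a uniform real number in $(s,L-s]$. Using these real numbers in place of the layers extends $X$ to real thresholds. We show that $\varphi(x)=\mathbb E\,r_{\mathbf G}(X(t+x\chi_Q))$ is concave on $[-1,1]$.

The *trace* of $e$ is the set of copies $c$ with $(c,e)\in X(t+x\chi_Q)$. Traces of distinct elements are independent, and only those of hidden elements depend on $x$. Let $e$ be hidden and of class $\kappa$. For each $m$ such that $Q_m=\{c\mid(c,\kappa)\in Q,\ t_{c,\kappa}=m\}$ is nonempty, put
$$R_m^+=\{c\text{ increasing}\mid t_{c,\kappa}<m\}\cup\{c\text{ decreasing}\mid t_{c,\kappa}>m\},$$
$$R_m^-=R_m^+\cup\{c\text{ decreasing}\mid t_{c,\kappa}=m\}.$$
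By hypothesis, $Q_m$ contains all increasing copies with $t_{c,\kappa}=m$. So, as $x$ grows in $(0,1)$, the law of the trace changes as follows: for each such $m$, probability moves from $R_m^+\cup Q_m$ to $R_m^+$ at the constant rate $1/(L-2s)$. On $(-1,0)$ the same holds with $R_m^-$.

The expectation is multilinear in these laws. Hence $-(L-2s)\varphi'(x)$ is the sum, over $e$ and $m$, of the expected marginal rank of $Q_m\times\{e\}$. This marginal is taken with respect to $R_m^\pm\times\{e\}$ together with the traces of the other elements.

Differentiating again, on either open interval $\varphi''$ is a nonnegative combination of terms
$$r_{\mathbf G}(Z\cup U\cup U')-r_{\mathbf G}(Z\cup U)-r_{\mathbf G}(Z\cup U')+r_{\mathbf G}(Z),$$
with $Z,U,U'$ disjoint. These terms are nonpositive by submodularity. Finally, $R_m^+\subseteq R_m^-$, so submodularity also gives $\varphi'(0+)\le\varphi'(0-)$. □

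We next introduce auxiliary weights. Let $\alpha_c=-1$ if $c$ is increasing, and $\alpha_c=K+1$ if $c$ is decreasing. Put
$$\omega(c,e)=\Lambda+\alpha_c\theta_c\kappa(e),\qquad H=\Lambda+K+1.$$
The integer $\Lambda$ is chosen so large that $\omega>0$ and a larger subset of $V$ is always heavier. It then suffices to find a common independent set of maximum $\omega$-weight.

A *dual vector* is $\mathbf j=(j_{c,i})\in\{0,\dots,L\}^{[K]\times[H]}$. For $\tau\in[H]$, define
$$X_\tau=\{(c,e)\mid\omega(c,e)\ge\tau,\ e\notin A_c(j_{c,\,\omega(c,e)+1-\tau})\}.$$
Define also
$$D(\mathbf j)=\sum_{c,i}\beta_c(j_{c,i})+\sum_\tau r_{\mathbf G}(X_\tau),\qquad\sigma(c,e)=\omega(c,e)-|\{i\mid e\in A_c(j_{c,i})\}|.$$
The vector is *sorted* if $j_{c,i}$ is nonincreasing in $i$ for increasing $c$, and nondecreasing in $i$ for decreasing $c$. In that case the sets $A_c(j_{c,i})$ shrink as $i$ grows. So $X_\tau=\{\sigma\ge\tau\}$, and the second sum in $D$ equals $\hat r_{\mathbf G}(\sigma)$.

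**Lemma 7** *Every common independent set $I$ and every dual vector $\mathbf j$ satisfy $\omega(I)\le D(\mathbf j)$. Equality holds for some $I$ and some sorted $\mathbf j$. For any such pair, $I$ is independent in $\mathbf G^\sigma$.*

*Proof* For each $(c,e)$ and each $i\le\omega(c,e)$, either $e\in A_c(j_{c,i})$ or $(c,e)\in X_{\omega(c,e)+1-i}$. Hence
$$\omega(I)\le\sum_{c,i}|I_c\cap A_c(j_{c,i})|+\sum_\tau|I\cap X_\tau|\le D(\mathbf j).$$

Let $\mathbf C=\bigoplus_c\mathbf C_c$, and take an optimal splitting $\omega=\omega_1+\omega_2$ for $(\mathbf C,\mathbf G)$ from Theorem 1. Let $j_{c,i}$ attain the minimum in (3) for the set $\{e\mid\omega_1(c,e)\ge i\}$. Let $y(c,e)$ count the indices $i\le\omega_1(c,e)$ with $e\notin A_c(j_{c,i})$. Then
$$\hat r_{\mathbf C}(\omega_1)=\sum_{c,i}\beta_c(j_{c,i})+y(V),\qquad\sigma\le\omega_2+y.$$
So $\sum_{c,i}\beta_c(j_{c,i})+\hat r_{\mathbf G}(\sigma)$ is at most the optimal weight. Sorting changes neither term, which proves the second assertion.

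Finally, $\omega(I)=\sum_{c,i}|I_c\cap A_c(j_{c,i})|+\sigma(I)$. So equality forces $\sigma(I)=\hat r_{\mathbf G}(\sigma)$, and $I$ is independent in $\mathbf G^\sigma$. □

**Lemma 8** *With high probability, all entries of every sorted minimizer of $D$ are $(s+K)$-visible.*

*Proof* Changing one layer changes $r_{\mathbf G}(X(t))$ by at most $K$. By (4), we may assume that all $(L+2)^{2K}$ values $r_{\mathbf G}(X(t))$, and all values $|A_c(j)|$, are within $d/8$ of their means.

Let $\mathbf j$ be a sorted minimizer. Call each pair $v=(c,i)$ a *node*. For $\kappa\in\{0,1\}$, put
$$\tau_\kappa(v)=\Lambda+\alpha_c\theta_c\kappa+1-i,\qquad t_\kappa(v)=j_v+\theta_c\kappa.$$
Each $X_\tau$ has the form $X(t)$, and the node $v$ supplies the threshold $t_{c,\kappa}=t_\kappa(v)$ of $X_{\tau_\kappa(v)}$. A pair $(c,\kappa)$ whose weight is below $\tau$ has threshold $0$ or $L$ in $X_\tau$.

Join two nodes if their copies have the same direction and they have the same pair $(\tau_\kappa,t_\kappa)$ for some $\kappa$. We have
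$$\tau_\kappa(v)-\alpha_ct_\kappa(v)=\Lambda+1-(i+\alpha_cj_v),$$
so $i+\alpha_cj_v$ is constant on each connected component. Since $\mathbf j$ is sorted, $i+\alpha_cj_{c,i}$ is strictly increasing in $i$. Thus a component has at most one node of each copy, and at most $K$ nodes in all. The entries of adjacent nodes differ by at most one.

Suppose that $s+K\le j_v<L-s-K$ for some node $v$, and let $\Gamma$ be its component. All entries on $\Gamma$ lie in $[s+1,L-s-2]$, so their thresholds lie in $[s+1,L-s-1]$. Consider
$$\Delta=D(\mathbf j+\chi_\Gamma)+D(\mathbf j-\chi_\Gamma)-2D(\mathbf j).$$

The second difference of $f$ is $-2d$, and $\mathbb E|A_c(j)|$ is affine for $s\le j\le L-s-1$. So the $\beta$-term of each node in $\Gamma$ contributes at most $-2d+d/2$ to $\Delta$.

At most $2|\Gamma|$ of the sets $X_\tau$ change. In each of them, the moving thresholds satisfy the hypothesis of Lemma 6, because $\Gamma$ is a component. So each contributes at most $d/2$.

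Therefore $\Delta\le|\Gamma|(-2d+d/2+d)<0$. One of $\mathbf j\pm\chi_\Gamma$ has a smaller value than $\mathbf j$, a contradiction. □

We now construct the answer.

**Lemma 9** *The standard call has an $(s+2K)$-determined answer that is correct with high probability.*

*Proof* Inspect the $(s+2K)$-view, and complete it to a layering $\lambda'$ by drawing the hidden layers afresh. Given the history at depth $s$, the layerings $\lambda'$ and $\lambda$ have the same distribution. In the instance defined by $\lambda'$, take an optimal pair $I',\mathbf j$ as in Lemma 7.

Put $s_1=s+K$. By Lemma 8, we may assume that all entries of $\mathbf j$ are $s_1$-visible. Then $\sigma$ and $D(\mathbf j)$ are the same for $\lambda$ and $\lambda'$. Each $A_c(j_{c,i})$ contains either all or none of the elements with layer in $(s_1,L-s_1]$. So, on those elements of class $\kappa$, the function $\sigma(c,\cdot)$ has a constant value $\tau_{c,\kappa}$, and
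$$\tau_{c,1}-\tau_{c,0}=\alpha_c\theta_c.$$

*Choice of windows.* We claim that there is a function $h\colon\mathbb Z\to\{0,\dots,K\}$ with $h(\tau_{c,1})=h(\tau_{c,0})+\theta_c$ for all $c$. This is automatic when $\theta_c=0$.

For each $c$ with $\theta_c=1$, draw an arc from $\tau_{c,0}$ to $\tau_{c,1}$. There are at most $K$ arcs, and each changes the value by $-1$ or by $K+1$. Along an undirected cycle, let $a$ and $b$ be the signed numbers of arcs of the two kinds. Then $a=(K+1)b$ and $|a|\le K$, so $a=b=0$. Hence some potential increases by one along every arc. Normalizing its minimum to zero on each component gives $h$.

The *window* of a value $\tau$ is
$$J_\tau=(s_1+h(\tau),\ L-s_1-K+h(\tau)].$$
It contains $(s+2K,L-s-2K]$ and is contained in $(s_1,L-s_1]$.

*Choice of the answer.* Partition each set $\{c\}\times S^\kappa$ into *cells* by layer, merging all layers in $J_{\tau_{c,\kappa}}$ into one cell. The cells are the same for $\lambda$ and $\lambda'$, and $\sigma$ is constant on each cell.

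For each value $\tau$, consider the independent sets of $(\mathbf G|\{\sigma\ge\tau\})/\{\sigma>\tau\}$ that have as many elements as $I'$ in every cell with $\sigma=\tau$. One exists, because $I'$ is independent in $\mathbf G^\sigma$. Let $I^\tau$ be the lexicographically first one, and answer $I=\bigcup_\tau I^\tau$.

This set is $(s+2K)$-determined. It is independent in $\mathbf G^\sigma$, and hence in $\mathbf G$. Also $\omega(I)=\omega(I')=D(\mathbf j)$. By Lemma 7, it remains to show that each $I_c$ is independent in $\mathbf C_c$ under the true layering $\lambda$.

*Even spread within windows.* The *description* of $I^\tau$ consists of the following data:

- the number $h(\tau)$;
- for every $(c,\kappa)$, the sign of $\sigma-\tau$ on each layer outside $(s_1,L-s_1]$, and its sign on that interval;
- the prescribed count in each cell with $\sigma=\tau$.

There are at most $(K+1)(3(n+1))^{2KL}=\exp(O(L^2\log n))$ possible descriptions.

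Fix a description, with window $J$. Condition on which elements have their layer in $J$, and on the layers of all other elements. This determines the minor of $\mathbf G$ and the relevant cells. It therefore determines the set that the description defines, if there is one. The layers within $J$ are still independent and uniform.

Apply (4), with a union bound over all descriptions. With high probability, the following holds for all $c$, $\kappa$, and $t\in J_{\tau_{c,\kappa}}$. Among the elements of $I_c\cap S^\kappa$ with layer in $J_{\tau_{c,\kappa}}$, the number with layer at most $t$ is within $d/8$ of its proportional share. The same holds with $S^\kappa$ in place of $I_c\cap S^\kappa$.

*Independence in the copies.* Fix $c$, and write $J_{\tau_{c,0}}=(j^-,j^+]$. By the choice of $h$, we have $J_{\tau_{c,1}}=(j^-+\theta_c,j^++\theta_c]$.

If $j\le j^-$ or $j\ge j^+$, then $\{c\}\times A_c(j)$ is a union of cells. So $A_c(j)$ and $\beta_c(j)$ are the same for both layerings, and
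$$|I_c\cap A_c(j)|=|I'_c\cap A_c(j)|\le\beta_c(j).$$

On $[j^-,j^+]$, the slack $\beta_c(j)-|I_c\cap A_c(j)|$ is the sum of $f(j)$, an affine function, and an error. The error vanishes at both ends and has absolute value at most $4\cdot d/8$. The slack is nonnegative at both ends. At an interior index, $f$ exceeds its chord by $d(j-j^-)(j^+-j)\ge d$. So the slack is positive there, and $I_c$ is independent. □

### 5.2 General Calls

A copy $\mathbf N^u|S'$ may have many summands. We show that all but one of them become explicit after one more layer is inspected at each end.

**Lemma 10** *Let $s+1\le L/4$, and let $\mathbf N$ be one of the four matroids. With high probability, the $(s+1)$-view suffices*

(i) *to compute $r_{\mathbf N}(Y)$ for a given $s$-determined set $Y$, and*

(ii) *to write a given $s$-determined copy $\mathbf N^u|S'$ as the direct sum of an explicit matroid and at most one minor of $\mathbf N$.*

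*Proof* Let $\psi_Y(j)=\beta(j)+|Y\setminus A(j)|$. For $s+1\le j\le L-s-2$, its second difference at $j$ has mean $-2d$. By (4), all these second differences are negative with high probability. Then every minimizer of $\psi_Y$ is $(s+1)$-visible, which proves (i).

For (ii), let $\emptyset=Z_0\subset Z_1\subset\dots\subset Z_m=S$ be the upper level sets of $u$. Apply the preceding argument to each of them. Assume that $\mathbf N$ is increasing; otherwise reverse the order of the indices $j$.

Let $k$ be the largest index such that $\psi_{Z_k}$ has a minimizer at most $s$. It exists because $\beta(0)=0$, and it can be found from the $(s+1)$-view. If $k<m$, then $\psi_{Z_{k+1}}$ has a minimizer at least $L-s-1$.

For $Y\subseteq Y'$, the difference $\psi_{Y'}-\psi_Y$ is nonincreasing in $j$. Hence every subset of $Z_k$ has a minimizer at most $s$, and every superset of $Z_{k+1}$ has a minimizer at least $L-s-1$. The view determines the ranks of all these sets. It therefore determines every summand of $\mathbf N^u$, except possibly $(\mathbf N|Z_{k+1})/Z_k$. □

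*Proof of Lemma 4* Let the call be $(\mathbf N_1,\mathbf N_2)$. By Lemma 10(ii), after inspecting the $(s+1)$-view we may assume that all its copies are minors of the four matroids. We reduce it to a standard call in three steps.

*Step 1: moving all copies to one side.* Place $\mathbf N_1$ and $\mathbf N_2^*$ on disjoint duplicates of the ground set. Let $\boldsymbol\Pi$ be the partition matroid that allows at most one duplicate of each element. A maximum common independent set of $\mathbf N_1\oplus\mathbf N_2^*$ and $\boldsymbol\Pi$ is a pair of disjoint sets $I_1,I_2$, independent in $\mathbf N_1,\mathbf N_2^*$ respectively, of maximum total size.

Given such a pair, extend $I_2$ greedily to a base $B$ of $\mathbf N_2^*$. Then $I_1\setminus B$ is independent in both $\mathbf N_1$ and $\mathbf N_2$, and its size is at least $|I_1|+|I_2|-|B|$. This is maximum, because every common independent set is disjoint from some base of $\mathbf N_2^*$.

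*Step 2: merging the explicit parts.* Write $\mathbf N_1\oplus\mathbf N_2^*=\mathbf C\oplus\mathbf E$. Here $\mathbf C$ is a direct sum of at most $K$ minors of the four matroids, with ground set $U$, and $\mathbf E$ is explicit, with ground set $U'$.

For $X\subseteq U$, let $\nu(X)$ be the largest size of a $\boldsymbol\Pi$-independent subset of $X\cup U'$ whose part in $U'$ is $\mathbf E$-independent. By the matroid intersection theorem,
$$\nu(X)=\min_{Y\subseteq U'}\big(r_{\mathbf E}(U'\setminus Y)+r_{\boldsymbol\Pi}(X\cup Y)\big).$$
So $\nu$ is submodular, with increments in $\{0,1\}$. Thus $\nu-\nu(\emptyset)$ is the rank function of an explicit matroid $\mathbf G_0$ on $U$.

Let $X$ be a maximum common independent set of $\mathbf C$ and $\mathbf G_0$. Every common independent set $Z$ of $\mathbf C\oplus\mathbf E$ and $\boldsymbol\Pi$ satisfies
$$|Z|\le\nu(Z\cap U)\le|X|+\nu(\emptyset)=\nu(X).$$
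Hence a set attaining $\nu(X)$ solves the problem of Step 1. It can be found from $X$ without further information.

*Step 3: undoing the minors.* Write the summands of $\mathbf C$ as $(\mathbf C_c/Z_c)|R_c$, where each $\mathbf C_c$ is one of the four matroids. Extend $\mathbf G_0$ to a matroid $\mathbf G$ by adding the elements of the sets $Z_c$ as coloops, and all other missing elements as loops. This gives a standard call. Let $Y$ be a correct answer to it.

Choose greedily a maximal subset $X_c$ of $Y_c\cap R_c$ that is independent in $\mathbf C_c/Z_c$. Then $|X_c|\ge|Y_c|-r_{\mathbf C_c}(Z_c)$. Conversely, adding bases of the sets $Z_c$ to any common independent set of $\mathbf C$ and $\mathbf G_0$ gives a feasible solution of the standard call. So $\bigcup_cX_c$ is a maximum common independent set of $\mathbf C$ and $\mathbf G_0$.

It remains to count the inspected layers. The standard call is $(s+1)$-determined, so Lemma 9 answers it from the $(s+2K+1)$-view. The greedy computations in Steps 3 and 1 are then performed in this order. Each needs one batch of $O(Kn)$ rank values of the four matroids, and so one more layer at each end by Lemma 10(i). The final depth is $s+2K+3\le s+5K$. □

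## References

1. E. Balkanski and Y. Singer. A lower bound for parallel submodular minimization. In *Proceedings of STOC*, 2020.
2. J. Blikstad. Breaking $O(nr)$ for matroid intersection. In *Proceedings of ICALP*, 2021.
3. G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6):1740–1766, 2011.
4. D. Chakrabarty, Y. Chen, and S. Khanna. A polynomial lower bound on the number of rounds for parallel submodular function minimization and matroid intersection. arXiv:2111.07474, 2021.
5. A. Dudeja and M. Grilnberger. A weighted-to-unweighted reduction for matroid intersection. arXiv:2602.15702, 2026.
6. J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach, 1970.
7. A. Ene and H. L. Nguyen. A faster scaling algorithm for maximum weight matroid intersection. arXiv:2611.15822, 2026.
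8. L. R. Ford and D. R. Fulkerson. Constructing maximal dynamic flows from static flows. *Operations Research*, 6(3):419–433, 1958.
9. A. Frank. A weighted matroid intersection algorithm. *Journal of Algorithms*, 2(4):328–336, 1981.
10. C.-C. Huang, N. Kakimura, and N. Kamiyama. Exact and approximation algorithms for weighted matroid intersection. *Mathematical Programming*, 177:85–112, 2019.
11. M.-Y. Kao, T. W. Lam, W.-K. Sung, and H.-F. Ting. A decomposition theorem for maximum weight bipartite matchings. *SIAM Journal on Computing*, 31(1):18–26, 2001.
12. C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.
13. K. Murota and A. Shioura. Exact bounds for steepest descent algorithms of L-convex function minimization. *Operations Research Letters*, 42(5):361–366, 2014.
14. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
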